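# Bayes Errors Determine Certified Robust Accuracy as Far as the Noise Absorbs a Convolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information lost when data are captured creates a Bayes error, which limits certified robust accuracy. We determine when it is guaranteed to be the only limit, for every additive noise with independent coordinates in $\mathbb R^d$. Convolve each coordinate of the noise with a Gaussian whose standard deviation is the $L^2$ perturbation radius, and let $\mathcal H$ be the sum of the resulting squared Hellinger distances. On every task, with any number of classes, the optimal robust error exceeds the Bayes error by at most $3\mathcal H^{1/6}$. Our main result is the converse. Once $\mathcal H$ exceeds a fixed power of $\log d$, some binary task has vanishing Bayes error while no classifier is robust noticeably above chance. The coordinates of the noise may be discrete, singular, heavy-tailed and differently distributed. Up to logarithms, the critical radius is $d^{-1}$, $d^{-1/3}$ and $d^{-1/4}$ times the noise level for uniform, Laplace and Gaussian noise. No independent noise of the same variance beats the Gaussian, whereas a noise level shared at random by all coordinates removes the dependence on dimension.

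## 1 Introduction

A certified classifier comes with a proof that small perturbations of an input cannot change its prediction. Such classifiers remain far less accurate than ordinary ones. Better training can close only the part of this gap that the data distribution does not force.

Zhang and Sun [1] proposed that the forced part is a matter of Bayes errors. In their account, capturing an input loses information, so the classes overlap. Demanding robustness then acts on the distribution as a convolution, which enlarges the overlap. This raises the converse question. If we know how information was lost, does the Bayes error tell us what certified accuracy is possible?

Without noise it does not, since two classes may be disjoint and arbitrarily close. Noise blurs fine structure, so the answer should be positive for perturbations that are small enough. The problem is to say how small, for a given noise and an unknown signal.

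We solve this problem, up to logarithmic factors, for all noise with independent coordinates. The answer is a convolution test applied to the noise alone. To test the $L^2$ radius $\epsilon$, add Gaussian noise of standard deviation $\epsilon$ to every coordinate. This kernel is $\sqrt d$ times wider than the perturbation ball.

If the addition is hard to detect, robustness costs almost nothing on every task. This direction is a short argument based on randomised smoothing. The main work is the other direction. If the addition is easy to detect, we construct a task that is almost perfectly solvable and on which every classifier fails to be robust.

The construction has two parts. The first finds, in an arbitrary noise law, a length scale at which many coordinates carry information that a small displacement can reduce. The second uses wiretap codes and secret sharing to make the label depend on a tiny portion of that information. We then evaluate the criterion for common noise laws. For Gaussian noise we also find the critical radius in every $L^p$ norm.

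## 2 Preliminary and Problem Definition

Throughout, $L=\ln d$, and $c,C$ denote positive absolute constants that may change from line to line. "Large $d$" means that $d$ exceeds an absolute constant. We write $B_p$ for the unit $L^p$ ball, and $\gamma_\tau$ for the centred Gaussian law with covariance $\tau^2I$.

### 2.1 Robustness in Classification

A *task* $D$ is the law of a pair $(X,Y)$, where $X\in\mathbb R^d$ and $Y$ takes finitely many values. A *vicinity* $V$ is a compact, convex, origin-symmetric set.

**Definition 1 (Irreducible robustness error).** Taking the infimum over Borel classifiers $h$, let
$$\zeta_V(D)=\inf_h\ \Pr\big(\exists v\in V:\ h(X+v)\ne Y\big).$$
The Bayes error is $\beta(D)=\zeta_{\{0\}}(D)$. We write $\zeta_\epsilon$ when $V=\epsilon B_2$.

No sound verifier certifies an accuracy above $1-\zeta_V(D)$. With a complete verifier, this value is the supremum over classifiers. By inner regularity,
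$$1-\zeta_V(D)=\sup\big\{\Pr(X\in A_Y):\ \text{the sets }A_k+V\text{ are pairwise disjoint}\big\},\tag{1}$$
where the sets $A_k$ may be taken Borel or compact.

Our lower bounds use the standard coupling argument [3,4]. Suppose $Y$ is a fair bit and $X'$ is coupled with $(X,Y)$. Suppose that $X'-X\in V$ with probability at least $1-\eta$, and that the two class-conditional laws of $X'$ are within $\delta$ in total variation (TV). Every classifier errs on $X'$ with probability at least $(1-\delta)/2$, so
$$\zeta_V(D)\ge(1-\delta)/2-\eta.\tag{2}$$

### 2.2 Bayes Errors of Noisy Distributions

For a probability law $\nu$ on $\mathbb R^d$, let $D*\nu$ be the task obtained by adding independent noise with law $\nu$ to the input. We call the input of $D$ the *signal*.

**Definition 2 (Robustness gap).** Taking the supremum over all tasks, with any number of classes, let
$$\Gamma_V(\nu)=\sup_D\big[\zeta_V(D*\nu)-\beta(D*\nu)\big].$$
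We write $\Gamma_\epsilon$ when $V=\epsilon B_2$.

Let $H(\mu,\mu')=\|\sqrt\mu-\sqrt{\mu'}\|_2$ be the Hellinger distance, computed with any dominating measure. It dominates TV and does not increase under convolution.

**Definition 3 (Convolution defect).** For $\nu=\nu_1\otimes\dots\otimes\nu_d$, let
$$\mathcal H_\nu(\epsilon)=\sum_{i=1}^dH^2(\nu_i,\ \nu_i*\gamma_\epsilon).$$

For two product measures with $h=\sum_iH^2(\mu_i,\mu_i')$, we use the standard bounds
$$1-e^{-h/2}\le \mathrm{TV}\Big(\bigotimes_i\mu_i,\bigotimes_i\mu'_i\Big)\le\sqrt h.\tag{3}$$

**Problem Definition.** Given $\nu$ and $\epsilon$, decide whether $\Gamma_\epsilon(\nu)$ is small. If it is, the Bayes error determines the best certified accuracy of every task captured through this noise.

## 3 A Criterion for Robustness from Convolution

**Theorem 1.** Let $\nu$ be any product probability measure on $\mathbb R^d$, and let $\epsilon>0$.

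(a) $\Gamma_\epsilon(\nu)\le3\,\mathrm{TV}(\nu,\nu*\gamma_\epsilon)^{1/3}\le 3\,\mathcal H_\nu(\epsilon)^{1/6}$. The first inequality does not require independence.

(b) If $d$ is large and $\mathcal H_\nu(\epsilon)\ge L^{60}$, there is a balanced binary task $D$ with
$$\beta(D*\nu)\le d^{-4}\qquad\text{and}\qquad\zeta_\epsilon(D*\nu)\ge\tfrac12-d^{-4}.$$

Both parts concern the same radius, and no constant depends on $\nu$. We have not optimised the exponent 60. Part (a) is proved in Section 3.1, and part (b) in Sections 3.2–3.4.

### 3.1 An absorbed convolution makes robustness free

We combine randomised smoothing [6,7] with rounding by exponential clocks [8,9].

**Lemma 1.** Let $V,W$ be vicinities with $2V\subseteq W+RB_2$. For every task $D$ and every $\tau>0$,
$$\zeta_V(D)\le\zeta_W(D*\gamma_\tau)+R/(2\tau).$$

*Proof.* Take compact sets $A_k$ whose enlargements $A_k+W$ are disjoint. Let $Z\sim\gamma_\tau$ and $g_k(x)=\Pr(x+Z\in A_k+W)$. Then $\sum_kg_k\le1$. Each $g_k$ is $1/(2\tau)$-Lipschitz, by the TV distance between shifted Gaussians. Hence
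$$a_k(x):=\min_{x'\in x+2V}g_k(x')\ \ge\ \Pr(x+Z\in A_k)-R/(2\tau).$$

Draw independent standard exponential variables $E_k$, and set
$$A'_k=\{x:\ a_k(x)/E_k>g_l(x)/E_l\text{ for all }l\ne k\}.$$
If $x\in A'_k$ and $x'\in A'_l$, with $k\neq l$ and $x-x'\in2V$, then
$$\frac{a_k(x)}{E_k}>\frac{g_l(x)}{E_l}\ge\frac{a_l(x')}{E_l}>\frac{g_k(x')}{E_k}\ge\frac{a_k(x)}{E_k},$$
which is impossible. So the sets $A'_k+V$ are disjoint.

When $a_k(x)>0$, the probability that $x\in A'_k$ is $a_k(x)/(a_k(x)+\sum_{l\ne k}g_l(x))\ge a_k(x)$. Some choice of the clocks therefore gives $\Pr(X\in A'_Y)\ge\Pr(X+Z\in A_Y)-R/(2\tau)$. Now apply (1). ∎

*Proof of Theorem 1(a).* Put $\delta=\mathrm{TV}(\nu,\nu*\gamma_\epsilon)$, and let $\tau=\epsilon\sqrt n$ for a positive integer $n$. The triangle inequality gives $\mathrm{TV}(\nu,\nu*\gamma_\tau)\le n\delta$. Lemma 1 with $W=\{0\}$ gives
$$\zeta_\epsilon(D*\nu)\le\beta(D*\nu*\gamma_\tau)+n^{-1/2}\le\beta(D*\nu)+n\delta+n^{-1/2}.$$
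Take $n=\lceil\delta^{-2/3}\rceil$, and use (3) for the second inequality. ∎

### 3.2 A small displacement reduces information

Fix one coordinate, with an arbitrary noise law $\nu_i$. We first smooth it. This is allowed because extra noise can be made part of the signal.

Let $\varphi(x)=e^{-x}/(1+e^{-x})^2$ be the logistic density, and let $\varphi_r(x)=\varphi(x/r)/r$. It satisfies $|\varphi^{(j)}|\le C_j\varphi$ for every $j$. Also $\varphi-\delta_0=g''$, where $g(x)=\ln(1+e^{-|x|})\le4\varphi(x)$. Define
$$\psi_r=\varphi_r*\varphi_{r/2}*\varphi_{r/4}*\cdots,\qquad f_r=\nu_i*\psi_r,\qquad u_r=\sqrt{f_r}.$$
The law $\psi_r$ is centred and has variance $Cr^2$, and $f_r=f_{r/2}*\varphi_r$.

Both $\psi_r$ and $f_r$ are positive and smooth, with
$$r^j|\psi_r^{(j)}|\le C_j\psi_r,\qquad r^j|f_r^{(j)}|\le C_jf_r.$$
In particular $r^2\|u_r''\|\le C$, where $\|\cdot\|$ is the norm of $L^2(\mathbb R)$. Every boundary term below is bounded by a multiple of $f_r$, and so vanishes at infinity. We write $\|h\|_f^2=\int h^2f$.

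**Lemma 2.** For every $r>0$:

1. $r^j\|f_r^{(j)}/u_r\|\le Cr^2\|u''_{r/2}\|$ for $j=2,3,4$.
2. $\|u_{2r}-u_r\|\le Cr^2\|u_r''\|$.
3. $H(f_1,f_1*\gamma_1)\le2\|u_1''\|$.
4. $\|u_r'''\|\le2\|(f_r''/f_r)'\|_{f_r}$.

*Proof.* We drop the subscript $r$ where possible. Integration by parts gives $\int u'^4/u^2=3\int u'^2u''/u$, so $\|u'^2/u\|\le3\|u''\|$. This is an inequality of Lions–Villani type [10]. Since $f''/u=2u''+2u'^2/u$,
$$\|f''/u\|\le8\|u''\|.\tag{4}$$
If $p$ is a probability density and $|\phi|\le Kp$, Cauchy–Schwarz gives
$$\int\frac{(h*\phi)^2}{f*p}\le K^2\int\frac{h^2}{f}.\tag{5}$$

For item 1, apply (5) and (4) to $f_r^{(j)}=f''_{r/2}*\varphi_r^{(j-2)}$.

For item 2, write $f_{2r}-f_r=4r^2f_r''*g_{2r}$, where $g_{2r}(x)=g(x/2r)/(2r)$. Apply (5) and (4), together with $|u_{2r}-u_r|\le|f_{2r}-f_r|/u_{2r}$.

For item 3, let $F_t=f_1*\gamma_{\sqrt t}$. Then $\partial_t\sqrt{F_t}=F_t''/(4\sqrt{F_t})$, which has norm at most $2\|u_1''\|$ by (5) and (4). Integrate over $t\in[0,1]$.

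For item 4, put $s=f'/f$ and $G=f''/f=s'+s^2$. Integration by parts gives $\int fs^4s'=-\frac15\int fs^6$, and then
$$-\int fG's^3=\int f\,(s'+s^2)(s^4+3s^2s')=\tfrac15\|s^3\|_f^2+3\|ss'\|_f^2.$$
The left side is at most $\|G'\|_f\|s^3\|_f$. Hence $\|s^3\|_f\le5\|G'\|_f$ and $3\|ss'\|^2_f\le\frac54\|G'\|^2_f$. The claim follows from
$$u'''=u\,(G'/2-ss'/4+s^3/8).\qquad∎$$

We now send one bit through this coordinate. For $f=f_r$, define
$$\ell=c_0r^2\frac{f''}{f},\qquad\chi=r^2\frac{(f\ell')'}{f}=c_0r^4\,\frac{f''''-sf'''-s'f''}{f}.$$
Fix the absolute constant $c_0>0$ so small that $c_0r^2|\psi_r''|\le\psi_r/4$ and $|\chi|\le1/4$. Then $|\ell|\le1/4$. The signal densities $\psi_r\pm c_0r^2\psi_r''$ produce the observed densities $f(1\pm\ell)$.

Call $\lambda=\|\ell\|_f^2$ the *weight* of the coordinate, and put $b=r\|\ell'\|_f$. Since $r|s|$ and $r^2|s'|$ are bounded by $C$, Lemma 2 gives
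$$\|\ell\|_f+\|\chi\|_f\le Cr^2\|u''_{r/2}\|,\qquad b\ge c\,r^3\|u_r'''\|.\tag{6}$$

**Definition 4 (Fragile coordinate).** Let $\kappa=L^{-4}$. The coordinate is *fragile at scale $r$* if $b^2\ge\kappa(\|\ell\|_f^2+\|\chi\|_f^2)$.

We have $b^2=-\int f\ell\chi\le\|\ell\|_f\|\chi\|_f$. A fragile coordinate therefore satisfies
$$\|\chi\|_f\le\|\ell\|_f/\kappa,\qquad\kappa\lambda\le b^2\le\lambda/\kappa.\tag{7}$$

**Lemma 3.** Suppose $d$ is large, the coordinate is fragile, and $0\le t\le\kappa^3/2$. Put $\ell_t=\ell+t\chi$. Let $w$ be a uniform sign, let $X_t$ have conditional density $f(1+w\ell_t)$, and let $\iota_t=\ln(1+w\ell_t(X_t))$. Then:

1. $|\iota_t|\le1$ and $c\lambda\le\operatorname{Var}\iota_t\le C\lambda$.
2. $0\le\mathbb E\iota_t\le\mathbb E\iota_0-t\kappa\lambda/2$.
3. Given either value of $w$, there is a coupling with $|X_t-X_0|\le Ctr$ and $\mathbb E|X_t-X_0|^2\le2t^2r^2\lambda/\kappa$.

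*Proof.* We have $\int f\ell_t=0$ and $|\ell_t|\le1/2$, and the marginal density of $X_t$ is $f$. By (7), $\|\ell_t\|_f$ lies between $\frac12\sqrt\lambda$ and $\frac32\sqrt\lambda$. Item 1 follows from $|\iota_t|\le2|\ell_t(X_t)|$ and
$$\operatorname{Var}(\iota_t\mid X_t)=\frac{1-\ell_t^2}{4}\ln^2\frac{1+\ell_t}{1-\ell_t}\ge\frac34\ell_t^2.$$

For item 2, write $I(t)=\mathbb E\iota_t=\int f\,\Phi(\ell_t)$, where
$$\Phi(x)=\tfrac12\big[(1+x)\ln(1+x)+(1-x)\ln(1-x)\big]\ge0.$$
On $[-\frac12,\frac12]$ we have $1\le\Phi''\le\frac43$. Integration by parts and (7) give
$$I'(0)=-r^2\int f\,\Phi''(\ell)\ell'^2\le-\kappa\lambda,\qquad I''\le\tfrac43\lambda/\kappa^2.$$
Taylor's formula proves the claim.

For item 3, the densities $p_t=f(1+w\ell_t)$ satisfy $\partial_tp_t+(p_tU_t)'=0$ with velocity $U_t=-wr^2\ell'/(1+w\ell_t)$. This velocity is smooth, Lipschitz and bounded by $Cr$, so its flow carries $p_0$ to $p_t$. Moreover $\int p_tU_t^2\le2r^2b^2\le2r^2\lambda/\kappa$. Integrate along the flow and use Cauchy–Schwarz. ∎

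### 3.3 Many fragile coordinates make the label fragile

We first turn a block of fragile coordinates into an erasure channel whose erasure probability the adversary can raise. The block carries a random wiretap code [11], analysed by soft covering [12].

**Lemma 4.** Let $d$ be large, let $L^{25}/3\le m\le d$, and let $q\in(d,2d]$ be prime. Consider a block of coordinates that are fragile at scale $r$ and have total weight in $[m,m+1]$.

There are a decoder and, for each $\xi\in\mathbb F_q$, a signal law on the block. The noisy observation $X$ can be coupled with a vector $X'$ and a status (*hidden*, *attackable* or *open*) so that the following hold for every $\xi$.

1. The decoder returns $\xi$ from $X$ with probability at least $\frac12-e_0$, where $e_0=CL/\sqrt m$. It returns a wrong symbol with probability at most $d^{-7}$, and otherwise abstains.
2. The status is hidden with probability exactly $\frac12$, and attackable with probability exactly $\pi_0=L^4/\sqrt m$.
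3. The law of $X$ given "hidden" and the law of $X'$ given "attackable" are each within $d^{-6}$ in TV of a law that does not depend on $\xi$.
4. If the status is attackable, then $\|X'-X\|_\infty\le CrL^8/m$ and $\|X'-X\|_2\le CrL^{10}/\sqrt m$.

*Proof.* **A uniformly random word.** Take $t=C_1L^8/m$, with an absolute constant $C_1$ chosen below. For large $d$ we have $t\le\kappa^3/2$. Given a word $\mathbf w$ of signs, generate $(X,X')$ by applying the coupling of Lemma 3 independently in each coordinate. Put
$$\iota(\mathbf w,x)=\sum_i\ln(1+w_i\ell_i(x_i)),\qquad\iota'(\mathbf w,x)=\sum_i\ln(1+w_i\ell_{i,t}(x_i)).$$
With respect to $Q=\bigotimes_if_i$, the conditional densities of $X$ and $X'$ are $e^{\iota}$ and $e^{\iota'}$.

The $L^\infty$ bound in item 4 always holds. Given $\mathbf w$, the squared displacements are independent and bounded by $Ct^2r^2$, and their means sum to at most $Ct^2r^2m/\kappa$. By Chernoff's bound, the $L^2$ bound in item 4 holds with probability at least $1-2^{-m}$.

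Now let $\mathbf w$ be uniform, and abbreviate $\iota=\iota(\mathbf w,X)$ and $\iota'=\iota'(\mathbf w,X')$. By Lemma 3, each is a sum of independent bounded variables with total variance between $cm$ and $Cm$. Also $\mathbb E\iota'\le\mathbb E\iota-C_1L^4/2$. By the Berry–Esseen theorem, their distribution functions are within $C/\sqrt m$ of the matching normal ones.

Set $\theta=\mathbb E\iota+C_2\ge0$. For sufficiently large constants $C_1,C_2$, and large $d$,
$$\tfrac12+\tfrac1{\sqrt m}\le\Pr(\iota\le\theta)\le\tfrac12+\tfrac C{\sqrt m},\qquad\Pr(\iota'\le\theta)\ge\tfrac12+3\pi_0,$$
$$\Pr(\iota>\theta+30L)\ge\tfrac12-\tfrac{CL}{\sqrt m}.$$
Let $\mathcal E$ be the event $\iota\le\theta$. Let $\mathcal A$ be the event that $\iota>\theta$, $\iota'\le\theta$ and the $L^2$ bound holds. These events are disjoint, and $\Pr(\mathcal A)\ge2\pi_0$.

**The code.** For each $\xi$, draw $M=\lceil e^\theta d^{20}\rceil$ independent uniform words. To send $\xi$, use one of its words at random. Say that a word *passes* if $\iota(\mathbf w,X)>\theta+30L$. The decoder returns a symbol if it is the only symbol with a passing word.

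For fixed $x$, the average of $e^{\iota(\mathbf w,x)}$ over all words is 1. By Markov's inequality, the probability that some word of another symbol passes is at most $qMe^{-\theta}d^{-30}\le4d^{-9}$, on average over codes. The probability that the transmitted word passes is an average of $M$ independent variables in $[0,1]$. Its expected deviation from $\Pr(\iota>\theta+30L)$ is at most $d^{-10}$.

Let $K(\mathbf w,\cdot)$ be the $Q$-density of the measure $\Pr(X\in\cdot\,,\mathcal E\mid\mathbf w)$. Then $K\le e^\theta$ and $\int K\,dQ\le1$. For the words $\mathbf w_1,\dots,\mathbf w_M$ of one symbol, Cauchy–Schwarz gives
$$\mathbb E\Big\|\frac1M\sum_jK(\mathbf w_j,\cdot)-\mathbb E_{\mathbf w}K(\mathbf w,\cdot)\Big\|_{L^1(Q)}\le\Big(\frac1M\,\mathbb E_{\mathbf w}\int K^2dQ\Big)^{1/2}\le d^{-10}.$$
The same bound holds for $\Pr(X'\in\cdot\,,\mathcal A\mid\mathbf w)$. Its density is also at most $e^\theta$, because $\iota'\le\theta$ on $\mathcal A$.

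Summed over all symbols, these four errors have expectation at most $2d(4d^{-9}+3d^{-10})\le d^{-7}$. Fix a code for which the sum is at most $d^{-7}$. This proves item 1.

For every $\xi$, the events $\mathcal E$ and $\mathcal A$ now have probabilities at least $\frac12$ and $\pi_0$. Normalising the two measures above gives conditional laws within $d^{-7}/\pi_0\le d^{-6}$ of fixed laws. Finally, use independent coins to thin $\mathcal E$ and $\mathcal A$ to probabilities exactly $\frac12$ and $\pi_0$. Call the thinned events hidden and attackable, and everything else open. Thinning does not change the conditional laws. ∎

We join the blocks by secret sharing along a tree [13,14]. Suppose that each internal node has fewer than $q$ children and is assigned a threshold. A set of leaves *recovers* a leaf if it contains it. It recovers an internal node if it recovers at least the threshold number of that node's children.

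Applying Shamir's scheme at every node turns a secret in $\mathbb F_q$ into one random share in $\mathbb F_q$ per leaf. The shares of a set that recovers the root determine the secret. The joint law of the shares of any other set does not depend on the secret.

**Theorem 2.** Let $d$ be large. Suppose that the coordinates fragile at some scale $r$ have total weight $N\ge L^{50}$. Then there is a balanced binary task $D$ with $\beta(D*\nu)\le d^{-4}$, and a random perturbation $\Delta$ of its noisy input $X$, such that the class-conditional laws of $X+\Delta$ are within $d^{-4}$ in TV and
$$\|\Delta\|_2\le CrL^{11}N^{-1/4},\qquad\|\Delta\|_\infty\le CrL^8N^{-1/2}.$$
The support of $\Delta$ consists of fragile coordinates of total weight at most $2L^2\sqrt N$.

*Proof.* Put $m=\lfloor\sqrt N/2\rfloor$. Every weight is at most 1, so greedy grouping gives at least $m$ disjoint blocks with weights in $[m,m+1]$. Lemma 4 applies to each, with the same $q$, $e_0$ and $\pi_0$.

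**The tree.** Let $J=\lceil\log_2\log_2(1/\pi_0)\rceil$, so that $4^J\le CL^2$. For $0\le j<J$, choose an odd integer $n_j\in[1/(3\pi_j),1/\pi_j]$, and set
$$\pi_{j+1}=\pi_j\sqrt{n_j}/4,\qquad e_{j+1}=e_j\sqrt{n_j}.$$
A node of height $j+1$ has $n_j$ children and threshold $(n_j+1)/2$. The root has $n_*=\lceil L^2\rceil$ children of height $J$ and threshold $\lceil0.495\,n_*\rceil$.

We have $\sqrt{\pi_j}/7\le\pi_{j+1}\le\sqrt{\pi_j}/4$. Hence $\pi_0\le\pi_j\le1$, so every node has fewer than $q$ children. Iterating $49\pi_{j+1}\ge\sqrt{49\pi_j}$ gives $\pi_J\ge1/98$. Moreover $\prod_j\sqrt{n_j}=4^J\pi_J/\pi_0\le CL^2/\pi_0$. Therefore
$$e_J\le C/L,\qquad n_*\prod_jn_j\le Cm/L^2\le m.$$
So there are enough blocks to give one to each leaf.

Share a fair label $Y\in\{0,1\}\subset\mathbb F_q$ along the tree. Send each share through its own block, independently, and set the unused coordinates of the signal to zero. This defines $D$.

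**The Bayes error.** Condition on all shares. The blocks are then independent, and with probability at least $1-d^{-6}$ none returns a wrong symbol.

For $n$ independent bits of bias $p$, with $n$ odd, the probability of a majority has derivative in $p$ at most $n\binom{n-1}{(n-1)/2}2^{1-n}\le\sqrt n$. By monotonicity and induction, the correctly decoded leaves recover a node of height $j$ with probability at least $\frac12-e_j$. For $j=J$ this exceeds $0.499$. By Hoeffding's inequality, they recover the root with probability at least $1-e^{-cL^2}$. Thus $\beta(D*\nu)\le d^{-4}$.

**The attack.** By Lemma 4(2), the statuses of the leaves are independent and identically distributed. They are also independent of the label and the shares.

Call a majority node with $n$ children *hidden* if at least $(n+1)/2$ of its children are hidden. Call it *attackable* if exactly $(n-1)/2$ are hidden and at least one is attackable. By induction, the non-hidden leaves do not recover a hidden node. Below an attackable node there is one attackable leaf such that the other non-hidden leaves do not recover that node.

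Every majority node is hidden with probability $\frac12$. We claim that a node of height $j$ is attackable with probability at least $\pi_j$. Indeed, with $n=n_j$, the probability at height $j+1$ is at least
$$\binom n{(n-1)/2}2^{-n}\Big(1-(1-2\pi_j)^{(n+1)/2}\Big)\ge\frac{1-e^{-n\pi_j}}{2\sqrt n}\ge\frac{\pi_j\sqrt n}4.$$
The last step uses $n\pi_j\le1$.

For each attackable child of the root, select one such leaf as a function of the statuses. Replace the observation in that block by its vector $X'$. This changes at most $n_*$ blocks, so Lemma 4(4) gives the stated bounds on $\Delta$.

Call a leaf *remaining* if it is neither hidden nor selected. A child of the root is neither hidden nor attackable with probability at most $\frac12-\frac1{98}<0.49$. By Hoeffding's inequality, the remaining leaves fail to recover the root with probability at least $1-e^{-cL^2}$.

Condition on statuses for which this happens. Given the shares, the blocks are still independent, and the law of each depends only on its own share. Replace the laws of the hidden and selected blocks by the fixed laws of Lemma 4(3). This costs at most $md^{-6}$ in TV for each label.

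The resulting vector is a randomised function of the remaining shares, whose joint law does not depend on $Y$. The class-conditional laws of $X+\Delta$ are therefore within $e^{-cL^2}+2md^{-6}\le d^{-4}$ in TV. ∎

### 3.4 A detectable convolution reveals fragile coordinates

It remains to find a scale at which Theorem 2 applies. This scale can be much smaller or much larger than $\epsilon$. The search is a nonlinear version of Marchaud's inequality between moduli of smoothness [16].

*Proof of Theorem 1(b).* Rescale so that $\epsilon=1$, and write $\mathcal H=\mathcal H_\nu(1)$. All scales below are integer powers of 2. Regard $u_r=(u_{1,r},\dots,u_{d,r})$ as an element of $L^2(\mathbb R;\mathbb R^d)$, and put $a(r)=\|u_r''\|$. Then $r^2a(r)\le C\sqrt d$. Fix a scale $r_0\in(d^{-3}/2,d^{-3}]$.

**Very fine structure.** Suppose first that $\sum_iH^2(\nu_i,f_{i,r_0})\ge\mathcal H/16$. Let the signal be $0$ in one class and have law $\psi_{r_0}^{\otimes d}$ in the other. By (3), the Bayes error is at most $e^{-\mathcal H/32}\le d^{-4}$.

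Subtracting the signal makes the two classes identical. The expected squared norm of the signal is at most $Cd^{-5}$, so its norm exceeds 1 with probability at most $d^{-4}$. Now (2) finishes this case.

**Choosing a scale.** Otherwise, use the triangle inequality
$$H(\nu_i,\nu_i*\gamma_1)\le2H(\nu_i,f_{i,r_0})+2H(f_{i,r_0},f_{i,1})+H(f_{i,1},f_{i,1}*\gamma_1).$$
Take Euclidean norms over $i$. Bound the middle term by Lemma 2(2) across the $O(L)$ scales between $r_0$ and 1, and the last term by Lemma 2(3). This yields
$$\sqrt{\mathcal H}\le\tfrac12\sqrt{\mathcal H}+CL\sup_{r\le1}r^2a(r).$$

Define $\omega(r)=r^2$ for $r\le1$ and $\omega(r)=r^{1/L}$ for $r\ge1$. Then $S=\sup_r\omega(r)a(r)$ satisfies $c\sqrt{\mathcal H}/L\le S\le C\sqrt d$. Choose $r$ with $\omega(r)a(r)\ge2^{-1/(2L)}S$. Since $2^{1/L}\le\omega(2r')/\omega(r')\le4$ at every scale $r'$,
$$a(2r)\le2^{-1/(2L)}a(r),\qquad a(r/2)\le8a(r).\tag{8}$$
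We have $r\le d$, since otherwise $\omega(r)a(r)\le C\sqrt d/r<1$, whereas $S\ge2$. Thus $r^{1/L}\le e$, and
$$A:=r^2a(r)\ge c\max(1,r^2)\sqrt{\mathcal H}/L.\tag{9}$$

**Fragility at this scale.** Split $u_r''$ at the Fourier frequency $1/(\Lambda r)$. Bound its high frequencies by the third derivative. On the low frequencies, write $u_r=u_{2r}+(u_r-u_{2r})$. Plancherel's theorem gives
$$a(r)\le\Lambda r\|u_r'''\|+a(2r)+(\Lambda r)^{-2}\|u_r-u_{2r}\|.$$
By (8), the second term is at most $(1-c/L)a(r)$. By Lemma 2(2), the third is at most $C\Lambda^{-2}a(r)$. Taking $\Lambda$ to be a large constant times $\sqrt L$, we obtain
$$r^3\|u_r'''\|\ge cAL^{-3/2}.$$

Now (6) and (8) give
$$\sum_ib_i^2\ge cA^2L^{-3},\qquad\sum_i\big(\|\ell_i\|_{f_i}^2+\|\chi_i\|_{f_i}^2\big)\le CA^2.$$
The coordinates that are not fragile contribute at most $CA^2L^{-4}$ to the first sum. For large $d$, the fragile ones therefore contribute at least half of it. By (7) and (9), their total weight satisfies
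$$N\ge c\kappa A^2L^{-3}\ge c\max(1,r^4)\,\mathcal H L^{-9}\ge\max(1,r^4)\,L^{50}.$$
Theorem 2 applies and gives $\|\Delta\|_2\le CL^{11-12.5}\le1$. Inequality (2) completes the proof. ∎

Intuitively, the convolution defect grows at most as the fourth power of the scale. The proof follows it upwards until it grows more slowly, which is where information becomes sensitive to displacement. The factor $N^{-1/4}$ in Theorem 2 then recovers the increase in scale.

## 4 Examples and Results

We apply the criterion to three questions. Call $R$ the *critical radius* if, for some constant $C$ and as $d\to\infty$, the gap is $o(1)$ at radius $R/L^C$ and at least $\frac12-o(1)$ at radius $RL^C$.

*RQ1: Where is the threshold for a given noise law?* For identically distributed coordinates, Theorem 1 gives a threshold in the dimension without any regularity assumption.

**Corollary 1.** Let $\rho$ be any probability law on $\mathbb R$, and put $d_*=1/H^2(\rho,\rho*\gamma_\epsilon)$. Then $\Gamma_\epsilon(\rho^{\otimes d})\le3(d/d_*)^{1/6}$. If $d_*$ exceeds an absolute constant and $d\ge d_*\ln^{61}d_*$, then $\Gamma_\epsilon(\rho^{\otimes d})\ge\frac12-2d^{-4}$.

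*Proof.* Here $\mathcal H=d/d_*$, which is at least $L^{60}$ in the second case. ∎

The table lists three examples with noise of scale $\sigma$ and small $\epsilon/\sigma$.

| Noise in each coordinate | Order of $\mathcal H_\nu(\epsilon)$ | Critical $L^2$ radius |
|---|---|---|
| Uniform | $d\,\epsilon/\sigma$ | $\sigma d^{-1}$ |
| Laplace | $d\,(\epsilon/\sigma)^3$ | $\sigma d^{-1/3}$ |
| Gaussian | $d\,(\epsilon/\sigma)^4$ | $\sigma d^{-1/4}$ |

To verify the middle column, take $\sigma=1$. For uniform noise, convolution moves mass of order $\epsilon$ outside the support, while $H^2\le2\,\mathrm{TV}\le C\epsilon$. For Laplace noise, $\rho''=\rho-\delta_0$ gives
$$\rho*\gamma_\epsilon-\rho=\frac12\int_0^{\epsilon^2}\big(\rho*\gamma_{\sqrt t}-\gamma_{\sqrt t}\big)\,dt.$$
The first term contributes $O(\epsilon^2)\rho$. The second contributes $O(\epsilon)e^{-x^2/(2\epsilon^2)}$ and has order $\epsilon$ on $[-\epsilon,\epsilon]$. Hence $H^2$ has order $\epsilon^3$. The Gaussian entry follows from the explicit Hellinger distance between normal laws.

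Theorem 1 also covers correlated Gaussian noise, in its eigenbasis. If the covariance has eigenvalues $\sigma_i^2$, the defect has order $\sum_i\min(1,\epsilon^4/\sigma_i^4)$.

*RQ2: Can another noise law do better?* Only a dependent one can.

**Corollary 2.** (a) Let $d$ be large, and let $\nu$ have independent coordinates with variances at most $\sigma^2$. Then $\Gamma_\epsilon(\nu)\ge\frac12-2d^{-4}$ at $\epsilon=\sigma d^{-1/4}L^{16}$.

(b) Let $\nu$ be the law of $\sqrt T\,Z$, where $Z\sim\gamma_1$ and $T$ is independent and uniform on $[\sigma^2/2,3\sigma^2/2]$. Then $\Gamma_\epsilon(\nu)\le3(\epsilon/\sigma)^{2/3}$ in every dimension.

*Proof.* (a) The characteristic function of $\nu_i$ has modulus at least $\frac12$ at $1/\sigma$. Therefore
$$H(\nu_i,\nu_i*\gamma_\epsilon)\ge\mathrm{TV}(\nu_i,\nu_i*\gamma_\epsilon)\ge\tfrac14\big(1-e^{-\epsilon^2/(2\sigma^2)}\big).$$
So $\mathcal H_\nu(\epsilon)\ge cL^{64}$, and Theorem 1(b) applies.

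(b) Convolution with $\gamma_\epsilon$ replaces $T$ by $T+\epsilon^2$. Hence $\mathrm{TV}(\nu,\nu*\gamma_\epsilon)\le\epsilon^2/\sigma^2$, and Theorem 1(a) applies. ∎

The noise in (b) has variance $\sigma^2$ in each coordinate. Thus independence cannot be dropped from Theorem 1(b).

*RQ3: How does the threshold depend on the shape of the vicinity?* For other norms we need a second way to obtain robust classifiers.

**Lemma 5.** Let $\nu$ have a bounded density $\rho$. Suppose a Borel function $\underline\rho\ge0$ satisfies $\underline\rho(z)\le\rho(z+v)$ for all $z$ and all $v\in2V$, and that $\int\underline\rho\ge1-\eta$. Then $\Gamma_V(\nu)\le2\sqrt\eta$.

*Proof.* We may assume $0<\eta<1$. Put $p_k(x)=\int\rho(x-x_0)\,D(dx_0,k)$, and define $\underline p_k$ in the same way from $\underline\rho$. Choose $a>0$ with $1-e^{-a}=\sqrt\eta$, and let $U$ be uniform on $[0,1]$. Define the level of a number by $[p]=\lfloor a^{-1}\ln p+U\rfloor$, with $[0]=-\infty$.

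Let $A_k$ consist of the points $x$ that satisfy two conditions: $k$ is the least index maximising $[p_l(x)]$, and $[\underline p_k(x)]=[p_k(x)]$. If $x\in A_k$, $x'\in A_l$ and $x-x'\in2V$, then
$$[p_k(x)]\le[p_k(x')]\le[p_l(x')]\le[p_l(x)]\le[p_k(x)].$$
Both indices are thus maximisers at both points, so $k=l$. The sets $A_k+V$ are therefore disjoint.

A class of maximal level has density at least $e^{-a}\max_lp_l$. The first condition hence retains mass at least $1-\beta(D*\nu)-\sqrt\eta$. The second fails with probability
$$\min\{1,\ a^{-1}\ln(p_k/\underline p_k)\}\le(1-\underline p_k/p_k)/\sqrt\eta,$$
so it removes expected mass at most $\sqrt\eta$. Apply (1). ∎

For example, let $\nu$ be uniform on $\sigma B_\infty$, the kernel used in [1] for $L^\infty$ vicinities. Restricting its density to $(\sigma-2\epsilon)B_\infty$ gives $\Gamma_{\epsilon B_\infty}(\nu)\le2\sqrt{2d\epsilon/\sigma}$. Since $B_2\subseteq B_\infty$, the first row of the table gives the matching lower bound. The critical $L^\infty$ radius for that convolution is therefore $\sigma/d$.

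**Theorem 3.** For the noise $\gamma_\sigma$, the critical $L^p$ radius is $\sigma d^{-\alpha(p)}$, where
$$\alpha(p)=\frac12-\frac1{2p}\quad(1\le p\le2),\qquad\alpha(p)=\frac34-\frac1p\quad(2\le p\le\infty).$$
More precisely, let $d$ be large and $V=\eta\,\sigma d^{-\alpha(p)}B_p$. Then $\Gamma_V(\gamma_\sigma)\le C\sqrt\eta\,L^{1/4}$ for $\eta\le1$, and $\Gamma_V(\gamma_\sigma)\ge\frac12-3d^{-4}$ for $\eta\ge L^{11}$.

*Proof.* Take $\sigma=1$. We first show that $d^{-\alpha(p)}B_p\subseteq B_1+d^{-1/4}B_2$. For $p\ge2$ this is Hölder's inequality. For $p\le2$, split a vector $v$ into its $n=\lfloor\sqrt d\rfloor$ largest entries and the rest. The first part has $L^1$ norm at most $n^{1-1/p}\|v\|_p$. The second has $L^2$ norm at most $(n+1)^{1/2-1/p}\|v\|_p$. This proves the inclusion.

Let $\eta\le1$. Apply Lemma 1 with $W=2\eta B_1$, $R=2\eta d^{-1/4}$ and $\tau=\eta^{1/3}d^{-1/4}$. Pinsker's inequality gives $\mathrm{TV}(\gamma_1,\gamma_1*\gamma_\tau)\le\tau^2\sqrt d$, so
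$$\Gamma_V(\gamma_1)\le\Gamma_W(\gamma_1)+2\eta^{2/3}.$$
Apply Lemma 5 to $W$, with $\underline\rho(z)=\rho(z)\exp(-4\eta\|z\|_\infty-8\eta^2)$. Its mass is at least $1-C\eta\sqrt L$, because $\mathbb E\|Z\|_\infty\le C\sqrt L$. This proves the upper bound.

For the lower bound, take $r=1$. The quantities $\lambda$, $b$ and $\|\chi\|_f$ are then absolute constants. We have $b>0$, since $\ell$ has mean zero and is not identically zero. For large $d$ every coordinate is fragile, and $N=\lambda d$.

The perturbation in Theorem 2 changes at most $CL^2\sqrt d$ coordinates, each by at most $CL^8/\sqrt d$. Hence $\|\Delta\|_p\le CL^{10}d^{-\alpha(p)}$ for $p\le2$.

For $p>2$, rotate the task, which preserves the noise law. A uniformly random rotation $O$ satisfies $\|O\Delta\|_\infty\le C\sqrt{L/d}\,\|\Delta\|_2$ with probability at least $1-d^{-4}$. Some fixed rotation therefore satisfies this with the same probability over $\Delta$. On that event $\|O\Delta\|_p\le CL^{10.5}d^{-\alpha(p)}$. In both cases (2) finishes the proof. ∎

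## 5 Related Works

The view that information loss, Bayes errors and convolution govern certified accuracy is due to Zhang and Sun [1], who also applied it to probabilistic robustness [2]. They study upper limits on accuracy. We ask when the Bayes accuracy can be attained robustly, and our proofs do not rely on their bounds.

For a given distribution, optimal robust error has an optimal transport description [3,4], which extends to randomised multiclass classifiers [5]. These descriptions do not say which noise laws force it to be near the Bayes error. Tsipras et al. [18] use many weak Gaussian features to separate accuracy from robustness. Their attack has $L^2$ norm comparable to the noise level, which is polynomially larger than the radii found here. Morris, Murray and Stinson [20] bound the distance between robust and Bayes classifiers under regularity assumptions on the latter. Pal and Sulam [19] study the benign risk of smoothed classifiers trained on convolved data.

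The closest analytic result we know is that of Polyanskiy and Wu [17]. For signals of bounded power in Gaussian noise, they bound the symmetrised relative entropy between two observed distributions by $O(\sqrt d)$ times their Wasserstein distance. That bound is informative at distances of order $d^{-1/2}$. Theorem 1 locates the threshold for classification error and covers every independent noise law.

Theorem 1(a) is a direct use of smoothing and rounding techniques [6–9]. The construction in Theorem 2 combines wiretap coding and secret sharing [11–14] with the high sensitivity of recursive majorities, studied by Mossel and O'Donnell [15]. Codes have also been used to make robust classification computationally hard [21]. Our lower bounds hold for all classifiers, whatever their computational cost.

## 6 Conclusion

For independent additive noise, one convolution decides whether the Bayes error determines the best certified accuracy. If the noise absorbs it, the robust and ordinary optima nearly agree on every task. If the convolution defect exceeds a power of $\log d$, they can differ by almost the largest amount possible for two classes.

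The converse is asymptotic and concerns worst-case signals, so it gives no numerical ceiling for a particular benchmark. It does show that, beyond the critical radius, any attempt to infer the best certified accuracy from the Bayes error needs assumptions on the signal. Removing the logarithmic window and finding the criterion for dependent noise remain open.

## References

1. Zhang, R., Sun, J.: Certified robust accuracy of neural networks are bounded due to Bayes errors. CAV (2024). arXiv:2405.11547
2. Zhang, R., Sun, J.: How does Bayes error limit probabilistic robust accuracy. arXiv:2405.14923 (2024)
3. Bhagoji, A.N., Cullina, D., Mittal, P.: Lower bounds on adversarial robustness from optimal transport. NeurIPS (2019)
4. Pydi, M.S., Jog, V.: Adversarial risk via optimal transport and optimal couplings. ICML (2020)
5. García Trillos, N., Jacobs, M., Kim, J.: The multimarginal optimal transport formulation of adversarial multiclass classification. JMLR 24 (2023)
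6. Lecuyer, M., Atlidakis, V., Geambasu, R., Hsu, D., Jana, S.: Certified robustness to adversarial examples with differential privacy. IEEE S&P (2019)
7. Cohen, J., Rosenfeld, E., Kolter, J.Z.: Certified adversarial robustness via randomized smoothing. ICML (2019)
8. Kleinberg, J., Tardos, É.: Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. J. ACM 49 (2002)
9. Buchbinder, N., Naor, J., Schwartz, R.: Simplex partitioning via exponential clocks and the multiway cut problem. STOC (2013)
10. Lions, P.-L., Villani, C.: Régularité optimale de racines carrées. C. R. Acad. Sci. Paris 321 (1995)
11. Wyner, A.D.: The wire-tap channel. Bell Syst. Tech. J. 54 (1975)
12. Han, T.S., Verdú, S.: Approximation theory of output statistics. IEEE Trans. Inf. Theory 39 (1993)
13. Shamir, A.: How to share a secret. Commun. ACM 22 (1979)
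14. Benaloh, J., Leichter, J.: Generalized secret sharing and monotone functions. CRYPTO (1988)
15. Mossel, E., O'Donnell, R.: On the noise sensitivity of monotone functions. Random Struct. Algorithms 23 (2003)
16. DeVore, R.A., Lorentz, G.G.: Constructive Approximation. Springer (1993)
17. Polyanskiy, Y., Wu, Y.: Wasserstein continuity of entropy and outer bounds for interference channels. IEEE Trans. Inf. Theory 62 (2016)
18. Tsipras, D., Santurkar, S., Engstrom, L., Turner, A., Madry, A.: Robustness may be at odds with accuracy. ICLR (2019)
19. Pal, A., Sulam, J.: Understanding noise-augmented training for randomized smoothing. TMLR (2023)
20. Morris, R., Murray, R., Stinson, K.: On the tradeoff between robustness and geometric accuracy in adversarial training. arXiv:2610.22955 (2026)
21. Degwekar, A., Nakkiran, P., Vaikuntanathan, V.: Computational limitations in robust classification and win-win results. COLT (2019)
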